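# The Limits of Continuity in Causal Effect Identification with Context-specific Independence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how stably an identifiable causal effect depends on the observational distribution when context-specific independence (CSI) relations are available. Mokhtarian et al. (2022) require the control variables, which define the contexts, to be observed roots. They also equate identifiability with the existence of a continuous identifying operator. We determine how much continuity survives without their restriction.

For observed roots the operator is locally Lipschitz. For arbitrary control variables it is only Hölder: on one fixed graph, with seven observed variables and one labeled edge, every rational exponent in $(0,1]$ occurs. On that graph, estimating an identifiable effect to constant accuracy can require $2^{2^{\Omega(K^{1/3})}}$ samples, where $K$ is the number of contexts. Finally, under the positivity convention of Tikka et al. (2019), we construct an identifiable effect whose operator is discontinuous at a strictly positive distribution.

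## 1 INTRODUCTION

An identification result is useful because the causal effect can then be estimated from observations. For ordinary causal graphs on finite domains, the second step is routine. Every identifiable effect has a formula made of sums, products and quotients of probabilities (Tian and Pearl, 2003; Shpitser and Pearl, 2006). If the probabilities are bounded away from zero, the formula is Lipschitz, and $n$ samples give an error of order $n^{-1/2}$.

CSI relations (Boutilier et al., 1996) state that an edge is absent for certain values of other variables, and they make more effects identifiable (Tikka et al., 2019). Mokhtarian et al. (2022) consider relations whose contexts are set by *control variables*, which they require to be observed and to have no parents. Their algorithm returns formulas of the classical kind. Their completeness argument rests on the premise that an identifiable effect is a continuous function of the observational distribution.

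One would like to extend both the algorithm and the premise to general control variables. We show how far this is possible.

- **The premise holds under their positivity convention.** For any control variables, an identifiable effect is locally Hölder continuous with a rational exponent $\alpha\in(0,1]$ (Theorem 1). For observed roots, $\alpha=1$ (Proposition 1).
- **The formulas do not extend.** If three observed control variables have parents, every such $\alpha$ occurs, and $\alpha$ can be exponentially small in the domain sizes (Theorem 2). The minimax error is $n^{-\alpha/2}$, and constant accuracy can cost doubly exponentially many samples (Corollary 2).
- **The premise fails under the convention of Tikka et al. (2019).** If one binary control variable is also unobserved, an identifiable effect can be discontinuous (Theorem 3).

Theorems 2 and 3 share one construction (Lemma 1). It uses labels on a single edge to reveal the contribution of any chosen events to the effect, while hiding the contributions of their parts.

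### 1.1 Related Work

Tikka et al. (2019) proved that deciding non-identifiability with CSI relations is NP-hard, and gave a sound calculus. Chen and Darwiche (2025) gave a sound algorithm for observed contexts that need not be roots. Both methods divide only by positive probabilities.

The closest lower bound we know is due to Schulman and Srivastava (2016). They constructed ordinary causal graphs on $k$ vertices whose identifying formulas have condition number $\exp(\Omega(k^{0.49}))$. Those formulas are still locally Lipschitz. Maclaren and Nicholson (2019) and Bellot (2026) also study the gap between identification and stable estimation. For covariate adjustment with $K$ strata, the sample complexity is linear in $K$ up to a logarithm (Zeng et al., 2024).

Irregular behavior is familiar in other models. Examples are weak instruments (Dufour, 1997), finite mixtures (Chen, 1995), and nonparametric instrumental regression, where the target can be discontinuous (Graham and Rotnitzky, 2026). We borrow from weak instruments the idea of a denominator that may vanish. In our examples, however, the only structural assumptions are a graph and CSI relations, and the effect remains identifiable where the denominator vanishes. We know of no earlier effect that is identifiable from a graph and CSI relations on finite domains but is not locally Lipschitz.

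## 2 PRELIMINARIES

Let $\mathcal G=(\mathbf V,\mathbf E)$ be a DAG with observed variables $\mathbf N$ and unobserved variables $\mathbf U$. We assume throughout that unobserved variables are roots. Every variable $X$ has a finite domain $D_X$, and observed variables have at least two values.

We allow any subset $\mathcal C\subseteq\mathbf V$ as the set of control variables. A *context* is a value $\mathbf c\in D_{\mathcal C}$. A *label set* $\mathcal L_{\mathcal C}$ assigns a set of edges $\mathcal L_{\mathcal C}(\mathbf c)$ to each context.

A *model* $\mathcal M$ specifies a mechanism $P(x\mid pa_X)$ for each variable. Models must be compatible with the labels: if $(V,X)\in\mathcal L_{\mathcal C}(\mathbf c)$, then the mechanism of $X$ ignores $V$ whenever the other control parents of $X$ take their values in $\mathbf c$. The domains of observed variables and of control variables are part of the instance. The remaining variables may have any finite domain.

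Fix disjoint nonempty sets $\mathbf T,\mathbf S\subseteq\mathbf N\setminus\mathcal C$. We write $P^{\mathcal M}$ for the distribution of $\mathbf N$. The *effect* $\psi(\mathcal M)$ is the vector of all $P_{\mathbf t}(\mathbf s)$, and $\mathbb E_{\mathbf t}$ denotes expectation under $do(\mathbf T=\mathbf t)$.

**Definition 1 (Identifiability).** A model is *positive* if $P(\mathbf n)>0$ for all $\mathbf n\in D_{\mathbf N}$. It is *fully positive* if $P(\mathbf v)>0$ for all $\mathbf v\in D_{\mathbf V}$. The effect is *identifiable* if there is an operator $\mathcal F$ with $\psi(\mathcal M)=\mathcal F(P^{\mathcal M})$ for all positive models. It is *identifiable under full positivity* if this holds for all fully positive models.

Mokhtarian et al. (2022) use positivity, and Tikka et al. (2019) use full positivity. We do not assume that $\mathcal F$ is continuous.

**Definition 2 (Modulus of continuity).** For $0<\eta<1/|D_{\mathbf N}|$, let $\mathbb M_\eta$ be the set of models with $P(\mathbf n)\ge\eta$ for all $\mathbf n$. Define
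$$\omega_\eta(\delta)=\sup\big\{\|\psi(\mathcal M)-\psi(\mathcal M')\|_\infty:\ \mathcal M,\mathcal M'\in\mathbb M_\eta,\ \|P^{\mathcal M}-P^{\mathcal M'}\|_1\le\delta\big\}.$$
The effect has *exponent* $\alpha$ on $\mathbb M_\eta$ if $\omega_\eta(\delta)=\Theta(\delta^\alpha)$ as $\delta\to0$.

In bounds involving $\delta$ or the sample size, implied constants may depend on the instance and on $\eta$.

We call a quantity *regular* if, in all positive models, it equals a fixed rational function of $P^{\mathcal M}$ whose denominator vanishes at no strictly positive distribution. A regular quantity is Lipschitz in $P^{\mathcal M}$ on $\mathbb M_\eta$.

## 3 CONTINUITY OF THE IDENTIFYING OPERATOR

We begin with the upper bounds. The first combines standard tools.

**Theorem 1.** *For any set of control variables, an identifiable effect has a rational exponent $\alpha\in(0,1]$ on each $\mathbb M_\eta$. For a fixed graph with observed control variables, $1/\alpha\le2^{\mathrm{poly}(|D_{\mathbf N}|)}$.*

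To prove this theorem, we use two facts from real algebraic geometry.

1. A positive semialgebraic function on $(0,\delta_0)$ is $\Theta(\delta^\alpha)$ as $\delta\to0$, for some rational $\alpha$ (Basu et al., 2006, Chapter 3).
2. Let $A\subset\mathbb R^k$ be compact and defined by polynomial equations and inequalities of degree at most $d$, where $d\ge2$. Let $f,g$ be polynomials of degree at most $d$, such that $g$ vanishes at every zero of $f$ in $A$. Then $|g|^L\le c|f|$ on $A$ for some $c$ and some $L\le(8d)^{2(k+7)}$ (Basu and Mohammad-Nezhad, 2024).

*Proof.* We first bound the unobserved domains, as in Rosset et al. (2018). Let $U$ be unobserved and not a control variable. The vector $(P^{\mathcal M},\psi(\mathcal M))$ has at most $2|D_{\mathbf N}|$ coordinates and is linear in the distribution of $U$. By Carathéodory's theorem, a distribution on at most $2|D_{\mathbf N}|+1$ values gives the same vector. We apply this to each such $U$ in turn.

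We may therefore take the models to be the points of a polytope in $\mathbb R^k$, where $k$ counts the entries of all mechanisms. Both $P^{\mathcal M}$ and $\psi$ are polynomials of degree at most $|\mathbf V|$ on this polytope. In particular, $\mathbb M_\eta$ is compact, and $\omega_\eta$ is semialgebraic by the Tarski–Seidenberg theorem.

Start from independent uniform variables and perturb the marginal of one outcome. This gives $\omega_\eta(\delta)=\Omega(\delta)$. By Fact 1, a rational exponent $\alpha\le1$ exists.

Now apply Fact 2 on $\mathbb M_\eta\times\mathbb M_\eta$ with $f=\|P^{\mathcal M}-P^{\mathcal M'}\|_2^2$ and $g=\|\psi(\mathcal M)-\psi(\mathcal M')\|_2^2$. Its hypothesis follows from identifiability. We obtain $\alpha\ge(16|\mathbf V|)^{-(4k+14)}$. For a fixed graph with observed control variables, $k$ is polynomial in $|D_{\mathbf N}|$. ∎

**Proposition 1.** *If all control variables are observed roots, then every identifiable effect is regular, and so has exponent $1$.*

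This would follow from Theorem 1 of Mokhtarian et al. (2022), which asserts that an effect is identifiable exactly when it is identifiable in the graph of each context. However, the "only if" direction does not hold in general.

**Example 1.** Take $C\to X\to Y$ and $X\leftarrow U\to Y$, and delete $(U,X)$ when $C=0$. Then $P_x(y)=P(y\mid x,C=0)$, although the effect is not identifiable in the graph of context $1$. Effects of this kind appear in Tikka et al. (2019) and Chen and Darwiche (2025). The argument of Mokhtarian et al. lets $P(C=0)$ tend to zero, and $\mathcal F$ is not uniformly continuous in that limit.

We therefore give a direct proof. The criterion in it is familiar from identification with several data sources (Lee et al., 2019; Correa and Bareinboim, 2020; Kivva et al., 2022). We need it here with prescribed observed domains.

*Proof of Proposition 1.* Write $\mathbf c^{\mathbf F}$ for the restriction of $\mathbf c$ to the control parents of $\mathbf F$. Obtain $\mathcal G_{\mathbf c}$ by deleting the control variables and every edge into a vertex $X$ that is labeled in some context agreeing with $\mathbf c^X$.

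Join two observed vertices of $\mathcal G_{\mathbf c}$ if they share an unobserved parent. "Connected" refers to these joins. A *hedge* for a connected set $\mathbf K$ is a connected set $\mathbf F\supsetneq\mathbf K$ in which every vertex has a directed path to $\mathbf K$ inside $\mathbf F$.

Let $\mathbf A$ consist of the observed vertices with a directed path to $\mathbf S$ in $\mathcal G_{\mathbf c}$ that avoids $\mathbf T$. Let $Q_{\mathbf c}[\mathbf K]=\sum_{\mathbf u}P(\mathbf u)\prod_{X\in\mathbf K}P(x\mid pa_X)$. Tian and Pearl (2003) show that
$$P_{\mathbf t}(\mathbf s\mid\mathbf c)=\sum_{\mathbf A\setminus\mathbf S}\ \prod_{\mathbf K}Q_{\mathbf c}[\mathbf K],$$
where $\mathbf K$ ranges over the components of $\mathbf A$. They also show that if $\mathbf K$ has no hedge, then $Q_{\mathbf c}[\mathbf K]$ is obtained from $P(\cdot\mid\mathbf c)$ by sums, products and quotients.

The factor $Q_{\mathbf c}[\mathbf K]$ depends on $\mathbf c$ only through $\mathbf c^{\mathbf K}$. Hence the effect is regular unless, for some $\mathbf c$, some component $\mathbf K$ has a hedge in every context that agrees with $\mathbf c^{\mathbf K}$. Fix such a pair. We show that the effect is then not identifiable.

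*A base model.* We may take the observed non-control variables to be $\pm1$-valued. For a larger domain, map it onto $\{\pm1\}$, let mechanisms read only the sign, and draw the value uniformly given the sign.

Let each vertex of $\mathbf A\setminus\mathbf S$ select a child in $\mathbf A$, in the graph $\mathcal G_{\mathbf c}$. If $X\in\mathbf A$ and its control parents agree with $\mathbf c$, let $m_X$ be the product of the vertices that selected $X$. Otherwise let $m_X=0$. Put $\kappa_X=\frac12(1+xm_X/2)$. For $X\in\mathbf K$ put $\phi_X=xm_X/(2\kappa_X)$, and let $\phi=\prod_{X\in\mathbf K}\phi_X$.

*Patches.* A *patch* consists of a set $\mathbf F\supseteq\mathbf K$, a spanning tree of joins on $\mathbf F$ in some $\mathcal G_{\mathbf c'}$, and functions $g_X$ for $X\in\mathbf F$. Each $g_X$ vanishes unless the control parents of $X$ agree with $\mathbf c'$. Otherwise it depends only on $x$ and the observed parents of $X$ in $\mathcal G_{\mathbf c'}$, and satisfies $\sum_x\kappa_Xg_X=0$.

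Given finitely many patches, attach an independent fair sign to each tree edge of each patch, stored in the shared unobserved parent. Let $\pi_X$ be the product of a patch's signs at $X$. Give $X$ the mechanism $\kappa_X(1+\sum\lambda_X\pi_Xg_X)$, where the sum runs over the patches containing $X$ and the constants $\lambda_X$ are small. These mechanisms respect the labels.

Expand their product and average over the signs. A patch used by a nonempty proper subset of its vertices leaves an unpaired sign and contributes zero. Two patches cannot both be used in full, since both contain $\mathbf K$. The distribution given the context is therefore
$$\prod_X\kappa_X\cdot\Big(1+\sum_{\text{patches}}\lambda\prod_{X\in\mathbf F}g_X\Big),$$
where each weight $\lambda=\prod_X\lambda_X$ can be any small real number. Under $do(\mathbf t)$, the same formula holds after removing the factors of $\mathbf T$ and the patches that meet $\mathbf T$.

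*Two models.* Let $\mathcal M_0$ use the single patch $(\mathbf K,(\phi_X))$ with weight $\lambda\neq0$.

For $\mathcal M_1$, take a hedge $\mathbf F$ in a context $\mathbf c'$ that agrees with $\mathbf c^{\mathbf K}$, and a value $\mathbf f$ of $\mathbf F\setminus\mathbf K$. Assign each vertex of $\mathbf F\setminus\mathbf K$ to one of its children in $\mathbf F$, in the graph $\mathcal G_{\mathbf c'}$. Let $g_X$ be the product of three factors:

- the indicator that the control parents of $X$ agree with $\mathbf c'$;
- the indicator that the vertices assigned to $X$ agree with $\mathbf f$;
- $\phi_X$ if $X\in\mathbf K$, and $(\mathbf 1\{x=f_X\}-\kappa_X(f_X))/(1-\kappa_X(f_X))$ otherwise.

Then $\sum_{\mathbf f}\prod_Xg_X=\phi\chi$, where $\chi$ indicates that the context agrees with $\mathbf c'^{\mathbf F}$.

A union of hedges in one context is a hedge, so every nonzero product of such indicators is again one of them. By assumption, they cover the contexts that agree with $\mathbf c^{\mathbf K}$, and $\phi$ vanishes elsewhere. Inclusion–exclusion gives integers $a_\chi$ with $\sum_\chi a_\chi\phi\chi=\phi$. Let $\mathcal M_1$ use these patches with weights $\lambda a_\chi$.

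For small $\lambda$, the two models have the same positive distribution in every context. Every hedge for $\mathbf K$ in $\mathcal G_{\mathbf c}$ meets $\mathbf T$, since otherwise it would lie in $\mathbf A$, of which $\mathbf K$ is a component. So under $do(\mathbf t)$, in context $\mathbf c$, no patch of $\mathcal M_1$ contributes. Summing in reverse topological order shows that the patch of $\mathcal M_0$ adds $\lambda2^{-|\mathbf A\setminus\mathbf K|}$ to $\mathbb E_{\mathbf t}[\prod_{X\in\mathbf S}X\mid\mathbf c]$. Thus the effects differ once $P(\mathbf c)$ is close to $1$. ∎

## 4 REVEALING EVENTS WITH LABELS

Take a *base* labeled DAG with observed variables $\mathbf O$, unobserved variables $\mathbf U$, and a distinguished $U\in\mathbf U$ that is not a control variable. Choose events $\Omega_1,\dots,\Omega_q\subseteq D_{\mathbf O}$. The *extension* adds five observed variables.

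| Variable | Domain | Parents |
|---|---|---|
| $J$ | $\{1,\dots,q\}$ | none |
| $I$ | $\{0,1\}$ | none |
| $H$ | $\{0,1\}$ | $J,\mathbf U$ |
| $T$ | $\{0,1\}$ | $J,I,\mathbf O,H,U$ |
| $Y$ | $\{-1,1\}$ | $T,U$ |

In addition, $I$ becomes a parent of every variable in $\mathbf O$, and $J,I,\mathbf O,H$ become control variables. The labels of the base hold for both values of $I$. The only new labels delete $(U,T)$ in the following contexts, which we call *randomized*:
$$i=0\ \text{ and }\ h=\mathbf 1\{\mathbf o\in\Omega_j\},\qquad\text{or}\qquad i=1\ \text{ and }\ h=0.$$

For a model and a value $t$, define a signed measure on $D_{\mathbf O}$ by
$$\nu_t(\mathbf o)=\sum_{\mathbf u}P(\mathbf u)\,P(\mathbf o\mid\mathbf u,I=0)\,\mathbb E[Y\mid t,u].$$
Its total mass is $\mathbb E_t[Y]=2P_t(Y=1)-1$.

Any base model has a *null extension*. In it, $J,I,H,T,Y$ are independent and uniform, and $\mathbf O$ follows the base model when $I=0$ and is uniform when $I=1$. It has $\mathbb E_t[Y]=0$. Its observational distribution depends only on the base law $p$ of $\mathbf O$, and we denote it by $P^0_p$.

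**Lemma 1.**

*(a) Each $\nu_t(\Omega_j)$ is regular.*

*(b) Take a base model in which $\mathbf O$ is a function $\mathbf o(\mathbf U)$ with law $p$, and a function $\gamma:D_U\to[-1,1]$. Put $\nu(\mathbf o)=\frac14\mathbb E[\gamma(U)\mathbf 1\{\mathbf O=\mathbf o\}]$. Then the extension has a model with $\nu_0=\nu_1=\nu$ and*
$$P(\mathbf n)=P^0_p(\mathbf n)\,\big(1+2y\,\nu(\Omega_j)\,\mathbf 1\{i=1,h=0\}\big).\tag{1}$$

*Proof.* (a) Let
$$\mu(j,i,\mathbf o,h)=\sum_{\mathbf u}P(\mathbf u)\,P(\mathbf o\mid\mathbf u,i)\,P(h\mid\mathbf u,j)\,\mathbb E[Y\mid t,u].$$
In a randomized context, $T$ is independent of $\mathbf U$. There $\mu=P(\mathbf o,h\mid j,i)\,\mathbb E[Y\mid j,i,\mathbf o,h,t]$, which is regular.

We have $\nu_t(\mathbf o)=\mu(j,0,\mathbf o,0)+\mu(j,0,\mathbf o,1)$, and $\sum_{\mathbf o}\mu(j,i,\mathbf o,0)$ does not depend on $i$. Therefore
$$\nu_t(\Omega_j)=\sum_{\mathbf o\in\Omega_j}\mu(j,0,\mathbf o,1)+\sum_{\mathbf o}\mu(j,1,\mathbf o,0)-\sum_{\mathbf o\notin\Omega_j}\mu(j,0,\mathbf o,0).$$
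Every context on the right is randomized. (Subtracting a complement is also the idea behind Rule 5 of Tikka et al., 2019.)

(b) Append two independent fair bits $\sigma,\tau$ to $U$. Generate $J,I,\mathbf O$ as in the null extension, and set
$$H=\tau\oplus\mathbf 1\{\mathbf o(\mathbf U)\in\Omega_J\},\qquad\mathbb E[Y\mid T,U]=\gamma(U)\,\tau\,\mathbf 1\{T\ne\sigma\}.$$
Let $T$ be a fresh fair bit in randomized contexts, and let $T=\sigma$ elsewhere. Averaging over $\sigma$ and $\tau$ gives $\nu_t=\nu$.

The variables $H$ and $T$ are each uniform given the preceding observed variables. It remains to compute the mean of $Y$ given all other observed variables.

- In a context that is not randomized, $T=\sigma$, so the mean is $0$.
- In a randomized context with $i=0$, we have $\tau=0$, so the mean is $0$.
- If $i=1$ and $h=0$, then $\mathbf O$ and $T$ are independent noise, and $\tau=\mathbf 1\{\mathbf o(\mathbf U)\in\Omega_j\}$. The event $H=0$ is independent of $\sigma$ and of the unobserved variables of the base model. So the mean is $\frac12\mathbb E[\gamma(U)\mathbf 1\{\mathbf o(\mathbf U)\in\Omega_j\}]=2\nu(\Omega_j)$.

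This proves (1). ∎

Let $\mathcal G^\star$ be the extension of the base graph with two edges, $U\to X$ and $U'\to Z$. Its observed variables are $J,I,X,Z,H,T,Y$. Its control variables are the roots $J,I$ and the three non-roots $X,Z,H$. The next lemma encodes a linear system in $\mathcal G^\star$. The coefficients of the system are observed and its unknowns are not.

**Lemma 2.** *Let $A(d)$ be a matrix with $s$ rows, $k$ columns, and entries in $\{0,\pm1,\pm d_1,\dots,\pm d_r\}$. Fix a column $\ell$. There is a label set for $\mathcal G^\star$, with $|D_X|=2k+2$, $|D_Z|=2r$ and $|D_J|=s+k+2$, that has the following properties.*

*(a) Let $\mathcal M,\mathcal M'\in\mathbb M_\eta$ satisfy $\|P^{\mathcal M}-P^{\mathcal M'}\|_1\le\delta$. For each $t$ there are $d\in[-1,1]^r$ and $v\in[-1,1]^k$ with*
$$A(d)v=O(\delta),\qquad\mathbb E^{\mathcal M}_t[Y]-\mathbb E^{\mathcal M'}_t[Y]=v_\ell+O(\delta).$$

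*(b) Let $\|d\|_1\le\frac12$, $\|v\|_1\le\frac1{24}$ and $\eta\le1/(8|D_{\mathbf N}|)$. There are $\mathcal M,\mathcal M'\in\mathbb M_\eta$ with*
$$\|P^{\mathcal M}-P^{\mathcal M'}\|_1\le\|A(d)v\|_\infty,\qquad\mathbb E^{\mathcal M}_t[Y]-\mathbb E^{\mathcal M'}_t[Y]=v_\ell.$$

*Proof.* Let $D_X=\{*,0,\pm1,\dots,\pm k\}$ and $D_Z=\{\pm1,\dots,\pm r\}$. Write $p_Z=P(Z\mid I=0)$ and $d_a=p_Z(a)-p_Z(-a)$. Each entry $A_{\rho i}(d)$ is the $p_Z$-mean of a fixed function $f_{\rho i}:D_Z\to\{-1,0,1\}$. For each row $\rho$, take the event
$$\Omega_\rho=\{(x,z):\ x=i\,f_{\rho i}(z)\ne0\text{ for some }i\}.$$
Add $k+2$ *auxiliary events*: $\{X=*\}$, $\{X\in\{0,-\ell\}\}$, and $\{X=\pm i\}$ for $1\le i\le k$.

(a) Since $U$ and $U'$ are independent, $\nu_t(x,z)=\nu_t(x)p_Z(z)$. Write $\nu_t(\pm i)=e_i\pm w_i$, so that $|w_i|\le\frac12$. Then
$$\nu_t(\Omega_\rho)=(A(d)w)_\rho+\sum_ie_i\,\mathbb E_{p_Z}|f_{\rho i}|,\tag{2}$$
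$$\mathbb E_t[Y]=w_\ell+\nu_t(*)+\nu_t(\{0,-\ell\})-e_\ell+2\sum_ie_i.\tag{3}$$
By Lemma 1(a), the auxiliary events make $e_i$, $\nu_t(*)$ and $\nu_t(\{0,-\ell\})$ regular. Hence $d$, $A(d)w$ and $\mathbb E_t[Y]-w_\ell$ are regular.

Let $(d,w)$ and $(d',w')$ belong to the two models, and put $v=w-w'$. Then
$$A(d)v=\big(A(d)w-A(d')w'\big)+\big(A(d')-A(d)\big)w'=O(\delta).$$
The second claim follows from (3).

(b) Put $\nu(*)=0$, $\nu(0)=v_\ell$ and $\nu(\pm i)=\pm v_i$, so that $\|\nu\|_1\le\frac18$. Let $X=U$ and $Z=U'$ have the laws
$$p_X(x)=4|\nu(x)|+\frac{1-4\|\nu\|_1}{|D_X|},\qquad p_Z(\pm a)=\max(\pm d_a,0)+\frac{1-\|d\|_1}{|D_Z|}.$$
Let $\mathcal M$ be the model of Lemma 1(b) with $\gamma=4\nu/p_X$, and let $\mathcal M'$ be the null extension.

The auxiliary events have measure $0$, the event $\Omega_\rho$ has measure $(A(d)v)_\rho$, and the total mass is $v_\ell$. With (1), this gives both displayed claims. Finally, $p_X$ and $p_Z$ are each at least half of the uniform distribution, and the last factor of (1) is at least $\frac34$. So both models lie in $\mathbb M_\eta$. ∎

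**Example 2.** Take the rows $w_2-dw_1$ and $dw_2$, with $\ell=2$. The data determine $d$ and the values $b_1,b_2$ of the two rows. If $d\ne0$ then $w_2=b_2/d$, and if $d=0$ then $w_2=b_1$. So the effect is always identifiable. Under a perturbation of size $\delta$, the two formulas have errors of order $\delta/|d|$ and $|d|+\delta$. When $|d|\approx\sqrt\delta$, both errors are of order $\sqrt\delta$.

## 5 MAIN RESULT

The next theorem shows that Theorem 1 cannot be improved, even when all control variables are observed and only one edge carries labels.

**Theorem 2.** *Consider the effect of $T$ on $Y$ in $\mathcal G^\star$. In both parts, $\eta$ is any positive number not exceeding $1/(8|D_{\mathbf N}|)$.*

*(a) For every rational $\alpha\in(0,1]$, there are domains and a label set for which the effect is identifiable and has exponent $\alpha$ on $\mathbb M_\eta$.*

*(b) For every $m\ge1$, there are domains of size $O(m)$ and a label set for which the effect is identifiable and has exponent $1/(2^m+1)$ on $\mathbb M_\eta$. Moreover, two models in $\mathbb M_\eta$ satisfy*
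$$\|P^{\mathcal M}-P^{\mathcal M'}\|_1\le\tfrac1{192}\,4^{-2^m},\qquad P_t^{\mathcal M}(Y=1)-P_t^{\mathcal M'}(Y=1)=\tfrac1{384}.$$

*Proof.* Any two positive models lie in a common $\mathbb M_\eta$. So in each part, the upper bound with $\delta=0$ also proves identifiability.

(a) Write $\alpha=a/b$ with integers $1\le a\le b$. Apply Lemma 2 with unknowns $v_0,\dots,v_b$, distinguished unknown $v_a$, one coefficient $d$, and rows
$$v_{i+1}-dv_i\quad(0\le i<b),\qquad v_b.$$

*Upper bound.* Take $d$ and $v$ from Lemma 2(a). By induction, $v_i=d^iv_0+O(\delta)$. The last row gives $d^bv_0=O(\delta)$. As $|v_0|\le1$,
$$|v_a|\le|d^bv_0|^{a/b}+O(\delta)=O(\delta^{a/b}).$$

*Lower bound.* For $0<\theta\le\frac12$, take $d=\theta$ and $v_i=\theta^i/48$. All rows vanish except the last, which equals $\theta^b/48$, while $v_a=\theta^a/48$. Lemma 2(b) gives $\omega_\eta(\delta)=\Omega(\delta^{a/b})$.

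(b) We use repeated squaring, the standard source of large Łojasiewicz exponents. Take unknowns $u,v_0,\dots,v_m$, with $v_0$ distinguished, and coefficients $d_1,\dots,d_m$. With the convention $d_{m+1}=0$, the rows are
$$v_0-d_1u,\qquad v_i-d_iv_0,\qquad d_iv_i-d_{i+1}v_0\qquad(1\le i\le m).$$

*Upper bound.* If all rows are $O(\delta)$, then $(d_i^2-d_{i+1})v_0=O(\delta)$. Note that
$$d_1^{2^i}-d_{i+1}=\big(d_1^{2^{i-1}}-d_i\big)\big(d_1^{2^{i-1}}+d_i\big)+\big(d_i^2-d_{i+1}\big).$$
By induction, $(d_1^{2^i}-d_{i+1})v_0=O(\delta)$, and hence $d_1^{2^m}v_0=O(\delta)$. The first row gives $|v_0|\le|d_1|+O(\delta)$. Therefore
$$|v_0|^{2^m+1}\le\big(|d_1|+O(\delta)\big)^{2^m}|v_0|=O(\delta).$$

*Lower bound.* For $0<\theta\le\frac14$, take
$$d_i=\theta^{2^{i-1}},\qquad u=\tfrac1{48},\qquad v_0=\tfrac\theta{48},\qquad v_i=d_iv_0.$$
Then $\|d\|_1\le\frac13$, and the unknowns have total absolute value below $\frac1{24}$. The only nonzero row is $d_mv_m=\theta^{2^m+1}/48$. Lemma 2(b) gives the exponent, and $\theta=\frac14$ gives the stated pair of models. ∎

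**Corollary 1.** *No algorithm that returns only regular formulas is complete for observed control variables.*

In particular, the algorithm of Mokhtarian et al. (2022) cannot be made complete for non-roots by adding further steps of marginalization, conditioning, subtraction, or transfer between contexts.

## 6 AN UNOBSERVED CONTROL VARIABLE

Theorem 1 uses the compactness of $\mathbb M_\eta$. Full positivity removes the boundary of this set. We show that continuity can then be lost, even at a distribution that a fully positive model generates.

**Theorem 3.** *There is an instance with exactly one unobserved control variable, a binary root, that has the following properties.*

*(a) The effect of $T$ on $Y$ is identifiable under full positivity.*

*(b) There are fully positive models $\mathcal M_0,\mathcal M_1,\dots$ such that $P^{\mathcal M_k}\to P^{\mathcal M_0}$, but*
$$P_t^{\mathcal M_0}(Y=1)=\tfrac12,\qquad P_t^{\mathcal M_k}(Y=1)\to\tfrac12+\tfrac1{256}.$$

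*Proof.* The base graph has unobserved roots $U,U_R,U_Z,U_W$ and the unobserved control variable $B\in\{0,1\}$. Its observed variables are the following.

| Variable | Domain | Parents |
|---|---|---|
| $X$ | $\{*,0,1,-1\}$ | $U$ |
| $X'$ | $\{-1,1\}$ | $U,B$ |
| $R$ | $\{0,1,2,3\}$ | $U_R$ |
| $Z$ | $\{-1,1\}$ | $B,U_Z$ |
| $W$ | $\{-1,1\}$ | $R,Z,B,U_W$ |

The edge $(Z,W)$ is deleted when $R=B$ or $R=2$. Define $g=W\mathbf 1\{R=2\}$ and six *test functions* of $(R,Z,W)$, all with values in $\{-1,0,1\}$:
$$\mathbf 1\{R=0\}-\mathbf 1\{R=2\},\qquad\mathbf 1\{R=1\}-\mathbf 1\{R=2\},$$
$$Z,\qquad g,\qquad Zg,\qquad ZW\mathbf 1\{R\le1\}-\mathbf 1\{R=2\}.$$
We take the extension for these events:

- the auxiliary events $\{X=*\}$, $\{X\in\{0,-1\}\}$ and $\{X=\pm1\}$;
- the event $\{X=f\ne0\}$ for each test function $f$;
- the event $\Omega^\circ=\{X=1\}\cup\{X=*,\ X'=g\}$.

Probabilities of base variables below are conditional on $I=0$.

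(a) Fix a fully positive model and a value $t$. Write $\nu_t(X=\pm1)=e\pm w$ for the two values $X=1$ and $X=-1$. By Lemma 1(a), $P^{\mathcal M}$ determines $e$ and the measure of each listed event. By (3), it suffices to determine $w$.

The triple $(R,Z,W)$ is independent of $(U,X)$. As in (2),
$$\nu_t(X=f\ne0)=w\,\mathbb E[f]+e\,\mathbb E|f|.$$
If some test function has nonzero mean, this determines $w$.

Suppose instead that all six means vanish. Then $R$ takes the values $0,1,2$ with a common probability $\rho>0$, and
$$\mathbb E[Z]=\mathbb E[W\mid R=2]=\mathbb E[ZW\mid R=2]=0,\tag{4}$$
$$\mathbb E[ZW\mid R=0]+\mathbb E[ZW\mid R=1]=1.\tag{5}$$
Let $\pi_b=P(B=b)$, $z_b=\mathbb E[Z\mid B=b]$ and $a_b=\mathbb E[W\mid R=2,B=b]$. The variable $R$ is independent of $(B,Z)$. Also, $Z$ and $W$ are independent given $B$ and $R=2$. So (4) yields
$$\pi_0\pi_1(z_0-z_1)(a_0-a_1)=0.$$

Assume that $z_0=z_1$, so that both are zero. For $r\in\{0,1\}$, the label gives $\mathbb E[ZW\mid R=r,B=r]=0$, and full positivity gives $\mathbb E[ZW\mid R=r,B=1-r]<1$. The left side of (5) is then less than $\pi_1+\pi_0=1$, a contradiction.

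Hence $a_0=a_1$, and both are zero by (4). Given $B$, the function $g$ is independent of $(U,X,X')$ and takes each of the values $\pm1$ with probability $\rho/2$. Consequently
$$\nu_t(\Omega^\circ)=w+e+\tfrac\rho2\,\nu_t(X=*),$$
which determines $w$. The distribution $P^{\mathcal M}$ determines which of the two cases holds, so (a) follows.

(b) We give two base models with the same law $p$. Under $p$, the variables $X$, $X'$ and $(R,Z,W)$ are mutually independent, and $X,X',R$ are uniform. Given $R$, the signs $Z$ and $W$ are each uniform. Their correlation is $\frac12$ if $R\le1$ and $0$ otherwise.

*First base model.* Let all unobserved variables, and $X,X',R$, be independent and uniform. Let $\mathbb E[Z\mid B]=\frac23(-1)^B$. Let $W$ ignore $Z$ and have mean $\frac34(-1)^B$ if $R\le1$, and mean $0$ otherwise. This model has law $p$. Its null extension $\mathcal M_0$ is fully positive, with $P^{\mathcal M_0}=P^0_p$ and $\mathbb E_t[Y]=0$.

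*Second base model.* Let $U=(X,\xi)$ with $\xi\in\{\pm1\}$, and let all unobserved variables be uniform. Put $X'=(-1)^B\xi$, $R=U_R$, $Z=U_Z$ and
$$W=\begin{cases}Z&\text{if }R=1-B,\\(-1)^B&\text{if }R=2,\\U_W\in\{\pm1\}&\text{otherwise.}\end{cases}$$
This model respects the label and also has law $p$. Define
$$\gamma(U)=\begin{cases}-\xi&\text{if }X=*,\\ \tfrac18&\text{if }X\in\{0,1\},\\-\tfrac18&\text{if }X=-1,\end{cases}$$
and let $\nu$ be the measure of Lemma 1(b).

The auxiliary events have measure zero. So do the test events, because every test function has mean zero under $p$. The event $X'=g$ occurs exactly when $R=2$ and $\xi=1$, so
$$4\nu(\Omega^\circ)=\tfrac14\cdot\tfrac18-\tfrac14\cdot\tfrac14\cdot\tfrac12=0.$$
The total mass of $\nu$ is $\frac1{128}$. Lemma 1(b) therefore gives a model $\mathcal M_\infty$ with $P^{\mathcal M_\infty}=P^0_p$ and $\mathbb E_t[Y]=\frac1{128}$.

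For $k\ge1$, obtain $\mathcal M_k$ by mixing every mechanism of $\mathcal M_\infty$ with the uniform distribution, giving the latter weight $1/k$. This preserves the labels and makes the model fully positive. The observational distribution and the effect are polynomials in the mechanisms, so they converge to those of $\mathcal M_\infty$. ∎

This instance can be put in the all-binary form used by Tikka et al. (2019). After repeating events so that $|D_J|=16$, every domain size in the construction is a power of two. We replace each variable by its bits, joined by a complete DAG. Fixing the unobserved domains only shrinks the class of models, so both parts of the theorem still hold. Their calculus produces continuous formulas, so it cannot derive this effect.

The models $\mathcal M_0$ and $\mathcal M_\infty$ also show that the two positivity conventions give different notions of identifiability.

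## 7 SAMPLE COMPLEXITY

We convert moduli of continuity into rates by the usual argument (Donoho and Liu, 1991).

**Corollary 2.**

*(a) If an effect has exponent $\alpha\in(0,1]$ on $\mathbb M_\eta$, then its minimax expected error over $\mathbb M_\eta$ from $n$ independent samples is $\Theta(n^{-\alpha/2})$.*

*(b) The instances of Theorem 2(b) have $K=O(m^3)$ contexts. Estimating $P_t(Y=1)$ to within $10^{-3}$, with probability at least $2/3$ throughout $\mathbb M_\eta$, requires at least $4^{2^m}=2^{2^{\Omega(K^{1/3})}}$ samples.*

*(c) In the instance of Theorem 3, no estimator is uniformly consistent over the fully positive models whose distribution lies in any given neighborhood of $P^{\mathcal M_0}$.*

*Proof.* (a) Choose a model in $\mathbb M_\eta$ whose distribution is closest to the empirical distribution $P_n$, and return its effect. The error is at most $\omega_\eta(2\|P_n-P\|_1)$. By Jensen's inequality, its mean is $O(n^{-\alpha/2})$.

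Conversely, take two models that attain $\omega_\eta(\delta)$ for $\delta=\sqrt{\eta/n}$. Their Kullback–Leibler divergence is at most $\delta^2/\eta=1/n$. By Pinsker's inequality, the laws of $n$ samples have total variation distance at most $1/\sqrt2$. Every estimator therefore has expected error $\Omega(\omega_\eta(\delta))$ under one of the two models.

(b) Such an estimator distinguishes the two models of Theorem 2(b) with probability at least $2/3$. The laws of $n$ samples must then have total variation distance at least $1/3$. This distance is at most $n\,4^{-2^m}/384$.

(c) For fixed $n$, the law of $n$ samples under $\mathcal M_k$ converges to the law under $\mathcal M_0$. The difference between the effects converges to $1/256$. ∎

In part (b), we can pad the domain sizes to powers of two and split $J,X,Z$ into bits. This leaves $O(\log m)$ binary observed variables, so the lower bound is triply exponential in their number. The label set, listed context by context, then has size exponential in that number.

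## 8 CONCLUSION

Requiring control variables to be observed roots guarantees that every identifiable effect can be estimated at the parametric rate. Without this requirement, identifiability guarantees only some Hölder exponent. Every rational exponent in $(0,1]$ occurs on one small graph, and the worst exponent on that graph is $2^{-K^{\Theta(1)}}$. With an unobserved control variable and full positivity, even continuity can fail. These are worst-case statements, attained near distributions at which certain observed contrasts vanish or satisfy special relations.

We leave two questions open. The first is whether one or two non-root control variables already permit an exponent below $1$. The second is whether full positivity permits a discontinuous operator when all control variables are observed.
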